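# Adapting to an Environment That Jumps: Dynamic Multi-Armed Bandits under Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the dynamic multi-armed bandit problem of Slivkins and Upfal, the expected rewards of $k$ arms follow reflected random walks, and the player observes one noisy reward per round. For steps of size $\sigma$, they bound the regret per round by $k\sigma$ times a factor of order at least $\log^{3/2}(1/\sigma)$. Their proof needs light tails, and they conjecture that a few bounded moments are enough for a meaningful bound.

We show that two moments are enough for a better bound. If the walks are driven by arbitrary martingales whose increments have average variance $\sigma^2$, then regret $O(k\sigma\sqrt{\log(1/\sigma)})$ is achievable. This is optimal for $k\le\sigma^{-1/3}$, including the square root of the logarithm.

We also determine the order of the optimal regret for each symmetric law of independent increments. It is governed by a truncated form of the Lorentz norm $\int_0^\infty\sqrt{\Pr[|\xi|>x]}\,dx$ of the increment $\xi$. One algorithm, which knows only $k$, attains all these bounds in the steady state.

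## 1 Introduction

In a multi-armed bandit problem a player repeatedly chooses one of $k$ arms and sees only the reward of that arm. When expected rewards change over time, old observations lose their value and exploration can never stop. The question is then how much the player must lose per round relative to the currently best arm.

Slivkins and Upfal [7] posed this question for expected rewards that follow independent simple random walks on grids in an interval $[a,b]$. Suppose the grid of arm $i$ divides the interval into $n_i\ge3$ parts, and let $n_{\rm av}^{-2}=\frac1k\sum_i n_i^{-2}$. Their main theorem for general rewards [7, Theorem 3.3] bounds the regret per round by

$$O(k/n_{\rm av})\,(\log^{3/2}n_{\rm av})\,(1+2^{-k}\log n_{\rm av}).\tag{1}$$

The conference version [8] obtains $\tilde O(k\sigma)$ for a wider family of light-tailed walks of volatility $\sigma$. Slivkins [6] recovers this rate by contextual zooming. We know of no published improvement of the logarithmic factor in (1).

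These analyses rest on an Azuma-type inequality, under which an arm that is far behind can safely be ignored for a while. Prices and network delays, however, sometimes jump. If only the variance is bounded, then a jump of size $x$ within $m$ rounds can have probability of order $m\sigma^2/x^2$, and the inequality fails. Section 1.3 of [7] conjectures that bounds on the first few moments nevertheless suffice.

Other work on changing rewards measures the change by its total variation [2], a per-round drift limit [4], Hölder smoothness [9], or the number of significant switches of the best arm [10]. Those results concern arbitrary sequences of expected rewards, and they do not identify the optimal regret for a random walk. For steps of size $\sigma$, for example, the total variation bound is $\tilde O((k\sigma)^{1/3})$ per round.

We prove the conjecture, improve (1), and show how the cost of adapting depends on the law of the increments.

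### 1.1 Basic Definitions

Fix $k\ge2$ and $[a,b]\subset[0,1]$, and let $d=b-a>0$. Reflection at the endpoints is described by the 1-Lipschitz *folding map* $f(\theta)=b-\operatorname{dist}(\theta,2d\mathbb Z)$.

**Definition 1.1.** A *driver* is a real-valued process $S=(S^{(i)}_t)_{i\in[k],\,t\ge0}$ with $S_0=0$. Let $U_1,\dots,U_k$ be uniform on $[0,2d)$, independent of each other and of $S$, and put

$$Y^{(i)}_t=f(U_i+S^{(i)}_t).$$

A *dynamic bandit with driver $S$ and rounding error $\epsilon$* has expected rewards $X^{(i)}_t\in[a,b]$, determined before play begins, with $|X^{(i)}_t-Y^{(i)}_t|\le\epsilon$. Playing arm $i$ in round $t$ returns an independent sample in $[0,1]$ with mean $X^{(i)}_t$.

For each $t$, conditionally on $S$, the values $Y^{(1)}_t,\dots,Y^{(k)}_t$ are independent and uniform on $[a,b]$.

The setting of (1) is a special case. Let the $S^{(i)}$ be independent simple random walks with steps $d/(n_i+1)$, and cut $[a,b]$ into $n_i+1$ equal cells. Each cell contains one grid point, and $X_t^{(i)}$ is the grid point in the cell of $Y_t^{(i)}$. This gives the stationary grid walk with self-loops at the endpoints. The rounding error is at most $\max_i d/n_i\le\sqrt k\,d/n_{\rm av}$.

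**Definition 1.2.** If an algorithm plays arm $I_t$ in round $t$, its *expected average strong regret* is

$$\overline R(T)=\frac1T\sum_{t=1}^T E\Big[\max_iX_t^{(i)}-X_t^{(I_t)}\Big].$$

Its *steady-state regret* is $\limsup_{T}\overline R(T)$.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

### 1.2 Main Results and Techniques

Suppose each $S^{(i)}$ is a martingale, and the variance of the increments, averaged over arms and rounds, is at most $\sigma^2$. The increments may be asymmetric, history-dependent, and dependent across arms. Theorem 2.1 gives, for sufficiently large $T$,

$$\overline R(T)\le C\,\frac{k\sigma}{d}\sqrt{\log(1/\sigma)}.$$

In particular, (1) improves to $O(k\sqrt{\log n_{\rm av}}/n_{\rm av})$.

Next, suppose all increments are independent copies of a symmetric variable $\xi$. Let $\beta>0$ solve $E\min(\xi^2,\beta^2)=\beta^4$, and put

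$$\Lambda(\xi)=\beta^2+\int_\beta^\infty\sqrt{\Pr[|\xi|>x]}\,dx.\tag{2}$$

Theorem 3.1 gives steady-state regret $O(k\Lambda(\xi)/d)$. It also gives a lower bound, for Bernoulli rewards on $[\frac14,\frac34]$ and $k\beta\le c$. The two bounds match up to an absolute constant if $|\xi|\le1/k$, and up to a constant depending only on $k$ for every law.

As a consequence, two moments are the exact threshold. For fixed $k$, the worst-case optimal regret over laws with $E|\xi|^\nu\le\sigma^\nu$ has the following order (Corollary 3.4).

| $0<\nu<2$ | $\nu=2$ | $\nu>2$ |
|---|---|---|
| $\sigma^{\nu/2}$ | $\sigma\sqrt{\log(1/\sigma)}$ | $\sigma$ |

Our algorithm uses no confidence intervals. It forgets the evidence against an arm that trails by $x$ at a rate $\lambda(x)$, which can be tuned to the frequency of jumps of size $x$. For constant $\lambda$, its update is a constant-step variant of TS-Prod, due to Zimmert and Marinov [13]. We use the self-bounding argument of Wei and Luo [12] and Zimmert and Seldin [14]. The smoothing of $\lambda$ across scales imitates Tao's frequency envelopes [11]. The new ingredients are the gap-dependent forgetting rate and a potential that weights each arm by how soon it will next be the best.

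At a single scale, the lower bound hides a jump in a rarely played arm, as Garivier and Moulines [3] do. We charge different scales to essentially disjoint parts of the regret, so that their costs add up.

### 1.3 Extensions and Further Work

**Unknown parameters.** The algorithm of [7] is given the parameters of the walks. For our steady-state bounds it is enough to know $k$ (Corollary 3.5).

**Further work.** Our bound takes effect after $k\sigma^{-3/2}$ rounds, whereas (1) holds after $n_{\rm av}\sqrt{\log n_{\rm av}}$ rounds. We have not optimized this initial period. When jumps much longer than $1/k$ occur, our two bounds differ by a factor polynomial in $k$. The lower bounds concern noisy rewards with means away from $0$ and $1$; we make no optimality claim for deterministic rewards.

## 2 Finite Variance: the Forgetting Algorithm

We consider drivers such that each $S^{(i)}$ is a martingale in its own filtration, and

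$$\frac1{kT}\sum_{i=1}^k\sum_{t=1}^TE\big(S^{(i)}_t-S^{(i)}_{t-1}\big)^2\le\sigma^2.\tag{3}$$

**Theorem 2.1.** *Let $0<\sigma\le1/3$. There is an algorithm, depending only on $k,d,\sigma$, with the following property. For every $T\ge k\sigma^{-3/2}$ and every dynamic bandit in the setting of (3) with rounding error at most $\sqrt k\,\sigma$,*

$$\overline R(T)\le C\,\frac{k\sigma}d\sqrt{\ln(1/\sigma)}.$$

For the walks of [7], take $\sigma=d/n_{\rm av}$. Since regret never exceeds $d$, we may assume $d\ge1/n_{\rm av}$. The bound then becomes $O(k\sqrt{\log n_{\rm av}}/n_{\rm av})$.

**Definition 2.2 (schedule).** A *schedule* is a function $\lambda:(0,\infty)\to(0,\infty)$ such that

$$\lambda(x)\le\lambda(y)\max(x/y,\,y/x)^{1/8}\quad\text{for all }x,y.\tag{4}$$

Its *resolution* $\delta$ is the unique solution of $\lambda(\delta)=\delta^2$. Its *mass* is $\|\lambda\|=\int_\delta^\infty\lambda(x)\,dx/x$. For $p\in(0,1]$, define the *width* $w(p)\ge\delta$ by $p=\lambda(w)/w^2$, and the *step size* by $\eta(p)=p\,w(p)$.

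By (4), $\lambda(x)\le\|\lambda\|$ for all $x\ge\delta$. In particular $\delta^2\le\|\lambda\|$. Let $B\ge2$ be a large absolute constant, fixed in Appendix A. We first describe the algorithm under the assumption

$$k\delta\le d\quad\text{and}\quad k\|\lambda\|\le B^{-6}.\tag{5}$$

**Algorithm 2.3 (forgetting).** *Let $\gamma=\lambda(1)$, and start from the uniform vector $p$. In each round put $w_i=w(p_i)$, $\eta_i=\eta(p_i)$ and $\pi_i=p_i\eta_i/\sum_lp_l\eta_l$. Play an arm $I$ drawn with probabilities $\tilde p_i=(1-k\gamma)p_i+\gamma$, and observe its reward $r$. Set*

$$z_i=\frac{r\,1\{I=i\}}{\tilde p_i}+Bw_i,\qquad \bar z=\sum_l\pi_lz_l,\qquad p_i\leftarrow p_i\Big(1+\tfrac16\eta_i(z_i-\bar z)\Big).$$

Claim A.2 shows that $p$ remains a positive probability vector. The bonus $Bw_i$ is larger for rarely played arms, and it is what makes the algorithm forget.

Both of our upper bounds come from one lemma, which holds for any driver. Fix $T$. Let $o_{l,t}(s)$ be the diameter of the set $\{S^{(l)}_{t'}:t'\in[T],\ |t'-t|\le s\}$, and put

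$$W(s,y)=\frac1{kT}\sum_{l\in[k],\,t\in[T]}E\big[o_{l,t}(s)\,1\{o_{l,t}(s)>y\}\big].$$

Let $\mathbb D=\{2^j\delta:j\ge0\}\cap(0,1]$.

**Lemma 2.4.** *For every schedule $\lambda$ there is an algorithm, depending only on $k,d,\lambda$, such that for every driver, every rounding error at most $\delta$, and every $T$,*

$$\overline R(T)\le\frac{Ck}d\Big[\|\lambda\|+\sum_{x\in\mathbb D}\sum_{n\ge0}8^{-n}\,x\,W\Big(\frac{2^n}{\lambda(x)},\frac x4\Big)\Big]+\frac{Ck^2}{\delta T}.\tag{6}$$

**Proof of Theorem 2.1:** Put $\lambda_0=\sigma/\sqrt{\ln(1/\sigma)}$ and $\lambda(x)=\lambda_0\min(1,x^{-1/8})$, so that $\delta=\sqrt{\lambda_0}$. The theorem is trivial unless $k\sigma\sqrt{\ln(1/\sigma)}\le1$. In that case $\sqrt k\,\sigma\le\delta$, so Lemma 2.4 applies. Also

$$\|\lambda\|=\lambda_0(8+\ln(1/\delta))\le C\lambda_0\ln(1/\sigma).$$

For $s\ge1$, Doob's $L^2$ inequality and (3) show that the average of $E[o_{l,t}(s)^2]$ over $l$ and $t$ is at most $Cs\sigma^2$. For every $o\ge0$ we have $\sum_{x\in\mathbb D}x\,o\,1\{o>x/4\}\le8o^2$. The double sum in (6) is therefore at most $C\sum_n4^{-n}\sigma^2/\lambda_0$, and

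$$\overline R(T)\le\frac{Ck}d\Big[\lambda_0\ln(1/\sigma)+\frac{\sigma^2}{\lambda_0}\Big]+\frac{Ck^2}{T\sqrt{\lambda_0}}.\tag{7}$$

For $T\ge k\sigma^{-3/2}$, each term is within the claimed bound. □

It remains to prove Lemma 2.4. We first bound the regret along fixed paths. Let $i^*_t$ maximize $Y^{(i)}_t$, and for $t\in[T]$ define

$$\begin{aligned}
\Delta_{i,t}&=Y_t^{(i^*_t)}-Y_t^{(i)},\\
\tau_{i,t}&=\min\{s\ge0:\ t+s\le T,\ i^*_{t+s}=i\}\qquad(\min\emptyset=\infty),\\
G_{i,t}&=\max\{\Delta_{i,t'}:\ t'\in[T],\ |t'-t|\le\tau_{i,t}\}.
\end{aligned}$$

Put $g(x)=(1+x/\delta)^{-5/4}$ and $\kappa(\tau,x)=(1+\tau\lambda(x))^{-3}$, with $\kappa(\infty,x)=0$. Finally, let

$$Z_t=\sum_ig(\Delta_{i,t})\ge1,\qquad K_{i,t}=\int_\delta^\infty\kappa(\tau_{i,t},x)\,1\{x<G_{i,t}\}\,dx.$$

Thus $Z_t-1$ is a soft count of near-ties. The quantity $K_{i,t}$ is large when arm $i$ closes a gap $x$ in fewer than about $1/\lambda(x)$ rounds.

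**Lemma 2.5.** *Assume (5), and fix paths $X,Y$ with $|X-Y|\le\delta$. The expected total regret of Algorithm 2.3 in $T$ rounds is at most*

$$\frac{Ck^2}\delta+C\sum_{t=1}^T\Big[k\gamma+\delta Z_t^9(Z_t-1)+\sum_{i\ne i^*_t}\frac{\lambda(\Delta_{i,t}+\delta)}{\Delta_{i,t}+\delta}+\sum_iK_{i,t}\Big].\tag{8}$$

The proof is in Appendix A. The next claim controls the last term.

**Claim 2.6.** *Fix $t\in[T]$ and $s,x>0$. Write $o_l=o_{l,t}(s)$ and $\mathcal L=\{l:o_l>x/4\}$. Then*

$$\sum_i\Pr\big[0<\tau_{i,t}\le s,\ x<G_{i,t}\le2x\ \big|\ S\big]\le\frac Cd\sum_{l\in\mathcal L}o_l.$$

*Proof.* Condition on $S$, fix $i$, and let $M_{t'}=\max_{l\ne i}Y^{(l)}_{t'}$. The event implies $Y^{(i)}_t\in[M_t-2x,M_t]$. Given all $U_l$ with $l\ne i$, this has probability at most $2x/d$.

The event also implies that $M-Y^{(i)}$ varies by more than $x$ in the window $[T]\cap[t-s,t+s]$. So one of the following holds, and none of them involves $U_i$:

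1. $i\in\mathcal L$;
2. the arm attaining $M_t$ is in $\mathcal L$;
3. $M_{t'}>M_t+x/2$ for some $t'$ in the window.

Case 2 has probability at most $|\mathcal L|/(k-1)$.

In case 3, the arm $l$ attaining $M_{t'}$ is in $\mathcal L$. With $M'=\max(a,\max_{j\ne i,l}Y^{(j)}_t)$, we then have $b-M'>x/2$ and $Y^{(l)}_t>M'-o_l$. For fixed $l$ we have $E[b-M']=d/(k-1)$, so these two inequalities hold together with probability at most

$$\frac1dE\big[(b-M'+o_l)\,1\{b-M'>x/2\}\big]\le\frac{1+2o_l/x}{k-1}.$$

Summing over $i$ gives at most $\frac{2x}d\sum_{l\in\mathcal L}(5+4o_l/x)$. The claim follows because $x<4o_l$ for $l\in\mathcal L$. □

**Proof of Lemma 2.4:** First assume (5). We take expectations in (8) for a fixed $t$, and drop $t$ from the notation.

Let $i_1,\dots,i_m$ be distinct arms and let $\phi\ge0$. Conditioning on the remaining arms gives

$$E\prod_{j=1}^m\phi(\Delta_{i_j})\,1\{i_j\ne i^*\}\le\Big(\frac1d\int_0^\infty\phi\Big)^m.\tag{9}$$

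By (9), the third term in the bracket of (8) has expectation at most $k\|\lambda\|/d$. The term $k\gamma$ obeys the same bound.

Next expand $(Z-1)^n$ for $1\le n\le10$. Since $g\le1$, $\int_0^\infty g=4\delta$ and $k\delta\le d$, inequality (9) gives $E(Z-1)^n\le Ck\delta/d$. So the second term has expectation at most $Ck\delta^2/d\le Ck\|\lambda\|/d$.

We have $K_i=0$ unless $0<\tau_i<\infty$ and $x<G_i\le2x$ for some $x\in\mathbb D$. In that case (4) gives

$$K_i\le Cx\,\kappa(\tau_i,x)\le Cx\sum_{n\ge0}8^{-n}\,1\{\tau_i\le2^n/\lambda(x)\}.$$

Applying Claim 2.6 and averaging over $t$ proves (6) under (5).

If $k\|\lambda\|>B^{-6}$ or $d<2\delta$, then (6) holds for any algorithm, because regret is at most $d$. In the remaining case $k\delta>d\ge2\delta$, we run Algorithm 2.3 on a uniformly random set of $k'=\lfloor d/\delta\rfloor$ arms. Condition (5) holds for this set, and its function $W$ has expectation equal to the original $W$. Restricting to the set costs at most $d/(k'+1)+\delta\le2\delta\le2k\|\lambda\|/d$ per round. □

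## 3 Independent Increments: the Optimal Regret

Now let all increments of the driver be independent copies of a symmetric variable $\xi$ that is not identically zero. Since $f$ has period $2d$, we may assume $|\xi|\le d$. The function

$$h(x)=E\min(1,\xi^2/x^2)$$

is positive, continuous and non-increasing. The number $\beta$ in (2) is the unique solution of $h(\beta)=\beta^2$. Write $\Lambda=\Lambda(\xi)$.

**Theorem 3.1.**

*(a) There is an algorithm whose steady-state regret is at most $Ck\Lambda/d$, for any rounding error at most $\beta$.*

*(b) There is an absolute constant $c_1>0$ with the following property. Let $[a,b]=[\frac14,\frac34]$, let $X=Y$, let the rewards be Bernoulli, and suppose $k\beta\le c_1$. Then every algorithm, even one that knows the law of $\xi$, satisfies*

$$\liminf_{T\to\infty}\overline R(T)\ge\frac{c\,k\Lambda}{(1+k\|\xi\|_\infty)^3}.$$

**Proof of part (a):** Let $x_j=2^j\beta$ and $\mu_0=\beta^2$. For $j\ge1$ let $\mu_j=x_j\sqrt{\Pr[|\xi|>x_j]}$. Only finitely many $\mu_j$ are nonzero, and $\sum_j\mu_j\le2\Lambda$. We use the schedule

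$$\lambda(x)=\sum_{j\ge0}\mu_j\min(x/x_j,\,x_j/x)^{1/8},\tag{10}$$

whose mass is at most $16\sum_j\mu_j\le32\Lambda$.

Since $\lambda(\beta)\ge\beta^2$, we have $\delta\ge\beta$ and hence $h(\delta)\le\delta^2$. Also $\Pr[|\xi|>x_j]\le\lambda(x_j)^2/x_j^2$ for all $j\ge0$. By (4), it follows that $\Pr[|\xi|>y]\le C\lambda(y)^2/y^2$ for all $y\ge\delta$. Integrating this tail bound gives, for $y\ge\delta$,

$$\begin{aligned}
v_2:=E\min(\xi^2,y^2)&\le\delta^4+C\int_\delta^y\lambda(x)^2\,\frac{dx}x\le C\lambda(y)^2(y/\delta)^{1/4},\\
v_4:=E\min(\xi^4,y^4)&\le\delta^6+C\int_\delta^yx\,\lambda(x)^2\,dx\le Cy^2\lambda(y)^2.
\end{aligned}$$

The window defining $o_{l,t}(s)$ contains at most $2s$ increments. The probability that one of them exceeds $y$ in absolute value is at most $2sv_4/y^4$. The truncated increments $\xi\,1\{|\xi|\le y\}$ are centered, so Doob's inequality for the fourth moment gives

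$$\Pr[o_{l,t}(s)>y/4]\le C\,\frac{sv_4+s^2v_2^2}{y^4}\le C(1+s\lambda(y))^2\,\frac{\lambda(y)}{y^2}.$$

The last step uses $\lambda(y)(y/\delta)^{1/2}\le\delta^2(y/\delta)^{5/8}\le y^2$.

Multiply by $y$ and sum over $y=x,2x,4x,\dots$. By (4) the terms decay geometrically, so

$$x\,W(s,x/4)\le C(1+s\lambda(x))^2\lambda(x).$$

The double sum in (6) is therefore at most $C\sum_{x\in\mathbb D}\lambda(x)\sum_n2^{-n}\le C\|\lambda\|$. □

For part (b) we split the regret among the arms. For arm $i$ let $M_t=\max_{l\ne i}X^{(l)}_t$. Round $t$ is a *mistake for $i$* if either $I_t=i$ and $X_t^{(i)}<M_t$, or $I_t\ne i$ and $X_t^{(i)}>M_t$. Let $\ell_{i,t}=|X_t^{(i)}-M_t|$ in such a round, and $\ell_{i,t}=0$ otherwise. Only the played arm and the best arm can contribute, so

$$\sum_i\ell_{i,t}\le2\Big(\max_iX_t^{(i)}-X_t^{(I_t)}\Big).\tag{11}$$

The next two lemmas hold in the setting of part (b), for every algorithm and every arm $i$. They are proved in Appendix B.

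**Lemma 3.2 (jumps).** *Let $0<x\le1/(8k)$ and $y>x$, and put $q=\Pr[x<|\xi|\le y]$. Let $m$ be a positive even integer with $m\,h(x)\le2^{-15}$. Then over any $m$ consecutive rounds,*

$$\frac1m\sum_tE\big[\ell_{i,t}\,1\{x/32\le\ell_{i,t}\le2y\}\big]\ge c\,x^2\min\Big(\frac1{my^2},\ mq\Big).$$

**Lemma 3.3 (diffusion).** *If $\Pr[|\xi|>\beta]\le\beta^2/2$, then $E[\ell_{i,t}]\ge c\beta^2$ for all $t\ge\lceil\beta^{-2}\rceil$.*

**Proof of part (b):** Put $\chi=1+k\|\xi\|_\infty$ and $r=\chi^2k^{-1}\liminf_T\overline R(T)$. We must show $\Lambda\le C\chi r$.

Let $x_j=2^j\beta$, and let $J\ge0$ be the largest index with $x_J\le1/(8k)$. Put $y_j=2x_j$ for $j<J$, and $y_J=\max(2x_J,\|\xi\|_\infty)$. Then $y_j\le16\chi x_j$. For $0\le j\le J$ define

$$q_j=\Pr[x_j<|\xi|\le y_j],\qquad\alpha_j=x_j\sqrt{q_j},\qquad h_j=h(x_j).$$

Note that $q_j\le h_j\le\beta^2$ and $\alpha_j\le\beta$.

Since $\beta$ is small, there is an even $m$ with $2^{-16}\le m(\alpha_j+h_j)\le2^{-15}$. With this $m$, the bound of Lemma 3.2 for $(x_j,y_j)$ is at least

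$$c\chi^{-2}\min(1/m,\ m\alpha_j^2)\ge c\chi^{-2}\frac{\alpha_j^2}{\alpha_j+h_j}.$$

Any number lies in at most nine of the intervals $[x_j/32,2y_j]$. For each $j$, tile the time axis with windows of the corresponding length. Summing over $j$ and over the arms, and using (11), we get

$$\sum_{j=0}^J\frac{\alpha_j^2}{\alpha_j+h_j}\le Cr.\tag{12}$$

We have $q_j=\alpha_j\sqrt{q_j}/x_j\le2^{-j}\alpha_j$, and also $q_j=4^{-j}\alpha_j^2/\beta^2\le2^{-j}\alpha_j^2/h_j$. With (12), these give $q_j\le C2^{-j}r$, and hence $\Pr[|\xi|>\beta]\le Cr$.

Either this probability exceeds $\beta^2/2$, or Lemma 3.3 applies. In both cases $\beta^2\le Cr$. Consequently,

$$h_j\le4^{-j}\beta^2+\sum_{l<j}4^{l+1-j}q_l+\sum_{l\ge j}q_l\le C2^{-j}r.$$

Since $\alpha_j\le h_j+\alpha_j^2/(\alpha_j+h_j)$, inequality (12) now gives $\sum_j\alpha_j\le Cr$.

Finally, $\sqrt{\Pr[|\xi|>x]}\le\sum_j\sqrt{q_j}\,1\{x<y_j\}$ for $x\ge\beta$. Therefore

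$$\Lambda\le\beta^2+\sum_jy_j\sqrt{q_j}\le\beta^2+16\chi\sum_j\alpha_j\le C\chi r.\qquad\square$$

**Corollary 3.4.** *Consider Bernoulli rewards on $[\frac14,\frac34]$ with $X=Y$.*

*(a) If $k^2\sigma\le c$, there is a symmetric law of variance $\sigma^2$ for which every algorithm has steady-state regret at least $ck\sigma\sqrt{\log(1/(k^2\sigma))}$. Hence Theorem 2.1 is optimal for small $\sigma$ and all $k\le\sigma^{-1/3}$.*

*(b) Fix $k$ and $\nu>0$, and let $\sigma\to0$. The supremum of the optimal steady-state regret over symmetric laws with $E|\xi|^\nu\le\sigma^\nu$ has the order given in the table of Section 1.2.*

*Proof.* (a) Let $J=\lfloor\log_2(1/(k\sqrt\sigma))\rfloor$. For $j\in[J]$ let $|\xi|=2^j\sqrt\sigma$ with probability $4^{-j}\sigma/J$, and otherwise let $\xi=0$. Then $E\xi^2=\sigma^2$, $\beta\le\sqrt\sigma$ and $\|\xi\|_\infty\le1/k$. Each interval $[2^{j-1}\sqrt\sigma,2^j\sqrt\sigma)$ contributes at least $\sigma/(2\sqrt J)$ to the integral in (2). So $\Lambda\ge\sigma\sqrt J/2$, and Theorem 3.1(b) applies.

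(b) The case $\nu=2$ follows from (a) and Theorem 2.1. In the other cases it suffices, by Theorem 3.1, to estimate $\Lambda$.

If $\nu>2$, then $\beta\le\sqrt\sigma$. Using $\Pr[|\xi|>\beta]\le\beta^2$ and Markov's inequality,

$$\Lambda\le2\sigma+\int_{\sqrt\sigma}^\infty(\sigma/x)^{\nu/2}dx=O_\nu(\sigma).$$

The law $\xi=\pm\sigma$ has $\Lambda=\sigma$.

If $\nu<2$, then $h(x)\le(\sigma/x)^\nu$, so $\beta^2\le\sigma^{2\nu/(2+\nu)}\le\sigma^{\nu/2}$. Hence

$$\Lambda\le\sigma^{\nu/2}+\int_0^1(\sigma/x)^{\nu/2}dx=O_\nu(\sigma^{\nu/2}).$$

This order is attained when $|\xi|=1/4$ with probability $\sigma^\nu$ and $\xi=0$ otherwise. □

**Corollary 3.5.** *There is an algorithm, depending only on $k$, whose steady-state regret obeys the bound of Theorem 3.1(a) for every interval and every law. Its steady-state regret also obeys the bound of Theorem 2.1 whenever the hypotheses of that theorem hold for all large $T$.*

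*Proof.* Each schedule $\lambda$ used above satisfies $\lambda\le\lambda'\le2\lambda$ for some schedule $\lambda'$ of the same form with rational parameters. Both proofs remain valid for $\lambda'$.

List the countably many algorithms that run Algorithm 2.3 with such a schedule on $k'\le k$ random arms, where $k'\delta\le1$ and $k'\|\lambda'\|\le B^{-6}$. By Claim A.2, they are well defined on every instance. Whenever the desired bound is nontrivial, some algorithm in the list attains it.

Stage $n$ consists of $n^3$ blocks of $n$ rounds. In each block, EXP3 selects one of the first $n$ listed algorithms and runs it afresh. Its payoff is the average reward of the block. Conditionally on the paths and on pre-drawn randomness for these runs, the payoffs form a fixed table with entries in $[0,1]$. On any such table with $N$ actions and $m$ steps, EXP3 has expected regret $O(\sqrt{mN\log N})$ [1]. So the loss per round relative to any fixed listed algorithm tends to zero.

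Lemma 2.4 applies to each block, because the phases $U_i+S^{(i)}_t$ modulo $2d$ are again independent, uniform, and independent of $S$. The last term of (6) vanishes as the blocks grow. In (7), the term $\sigma^2/\lambda_0$ is replaced by the block's average variance divided by $\lambda_0$, and these terms average according to (3). An unfinished stage is a vanishing fraction of all rounds. □

## A Proofs from Section 2 (the forgetting algorithm)

By (4), for $p\le p'$ the ratio $w(p)/w(p')$ lies between $(p'/p)^{8/17}$ and $(p'/p)^{8/15}$. We use the weaker form

$$(p'/p)^{6/13}\le w(p)/w(p')\le(p'/p)^{7/13},\qquad w(1)=\delta.\tag{13}$$

In particular, $w$ is decreasing and $\eta$ is increasing. Write $A=\sum_lp_l\eta_l$ and $\bar w=\sum_l\pi_lw_l$. One-round expectations below are conditional on the past and on the paths $X,Y$.

**Claim A.1.** *If $y_l>0$ and $\sum_ly_l^{-3/2}\le1$, then $\bar w\le\delta\sum_l\pi_ly_l$.*

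*Proof.* Let $Q=\sum_lp_l^{20/13}y_l$. By (13),

$$A\bar w\le\delta^2\sum_lp_l^{12/13}\qquad\text{and}\qquad A\delta\sum_l\pi_ly_l\ge\delta^2Q.$$

Hölder's inequality gives

$$1\le\sum_lp_l^{12/13}\le Q^{3/5}\Big(\sum_ly_l^{-3/2}\Big)^{2/5}\le Q^{3/5}.$$

So $Q\ge1$, and therefore $\sum_lp_l^{12/13}\le Q$. □

**Claim A.2.** *Suppose $k\delta\le1$ and $k\|\lambda\|\le B^{-6}$. For each arm $i$:*

*(a) $\eta_i|z_i-\bar z|\le3$. Hence the updated vector $p'$ is a probability vector, and $|p'_i/p_i-1|\le1/2$.*

*(b) $\eta_iE(z_i-\bar z)^2\le11w_i$.*

*(c) $\eta_iE(z_i-\bar z)^2\le22(1-p_i)w_i+20\sum_{l\ne i}\eta_l$.*

*Proof.* Claim A.1 with $y_l=k^{2/3}$ gives $B\bar w\le B\delta^{1/3}\le1$. Also $B^2p_iw_i^2=B^2\lambda(w_i)\le1/2$ and $\tilde p_i\ge\max(p_i/2,\gamma)$. Let $j$ maximize $p_j$. Then $A\ge p_j\eta_j$, every $\eta_l\le\eta_j$, and $w_j\le\bar w\le1$.

(a) Note that $w(\gamma)=1$. If $p_i\ge\gamma$ then $\eta_i\le p_i$, and otherwise $\eta_i\le\eta(\gamma)=\gamma$. So $\eta_i/\tilde p_i\le2$, and $0\le\eta_iz_i\le2+B\lambda(w_i)\le3$. Next, $0\le\bar z\le2\eta_I/A+1$, so $\eta_i\bar z\le2w_j+\delta\le3$. The update preserves $\sum_ip_i$ by the definition of $\bar z$.

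(b) We have $Ez_i^2\le2/\tilde p_i+2B^2w_i^2\le5/p_i$, and

$$E\bar z^2\le\frac4{A^2}\sum_lp_l\eta_l^2+2\le\frac{4\eta_j}A+2\le\frac6{p_j}\le\frac6{p_i}.$$

Both variables are nonnegative, so $E(z_i-\bar z)^2\le11/p_i$.

(c) For $p_i\le1/2$ this follows from (b). For $p_i>1/2$, Jensen's inequality gives $(z_i-\bar z)^2\le\sum_{l\ne i}\pi_l(z_i-z_l)^2$. Here $\pi_l\le2p_l\eta_l/\eta_i$ and $E(z_i-z_l)^2\le10/p_l$. □

**Proof of Lemma 2.5:** Write $x\vee y=\max(x,y)$, and define

$$F_{i,t}=\delta\vee\max\{\Delta_{i,t'}:t'\in[T],\ t\le t'\le t+\tau_{i,t}\},\qquad u_{i,t}(y)=\kappa\big(\tau_{i,t},\,w(y)\vee F_{i,t}\big).$$

The potential at the start of round $t$ is $\Phi(p)+\sum_iV_{i,t}(p_i)$, where

$$\Phi(p)=6\sum_i\int_0^{p_i}\frac{dy}{\eta(y)},\qquad V_{i,t}(p_i)=6\int_{p_i}^1\frac{u_{i,t}(y)}{y\,\eta(y)}\,dy,\qquad V_{i,T+1}=0.$$

The potential is nonnegative. Since $\eta(y)\ge\delta y^{7/13}$, its initial value is at most $Ck^2/\delta$.

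We bound its change in round $t$, in which $p$ becomes $p'$. In Steps 1–4 the constants $C$ do not depend on $B$. For an arm $i$, write $\tau,F,\Delta_i$ for the values at time $t$, and put

$$u=u_{i,t}(p_i),\qquad H=(w_i\vee F)\,u.$$

If $F\le2w_i$, then $H\le2uw_i$. Otherwise $2\delta<F\le G_{i,t}$, and $H=F\kappa(\tau,F)\le C\int_{F/2}^F\kappa(\tau,x)\,dx$. In both cases,

$$H\le2uw_i+CK_{i,t}.\tag{14}$$

*Step 1: the change of $p$.* By (4) and (13), the logarithm of $u_{i,t}(y)/(y\eta(y))$ is 2-Lipschitz in $\ln y$. Together with Claim A.2(a), this gives

$$V_{i,t}(p_i')-V_{i,t}(p_i)\le u\big[\bar z-z_i+C\eta_i(z_i-\bar z)^2\big].\tag{15}$$

Since $\Phi$ is concave,

$$\Phi(p')-\Phi(p)\le\sum_lp_lz_l-\bar z.\tag{16}$$

*Step 2: the change of the weights.* If $0<\tau<\infty$, put

$$D_{i,t}=\int_{F_{i,t+1}}^{F_{i,t}}\tau\,\kappa(\tau,x)\,dx.$$

Otherwise put $D_{i,t}=0$. We claim that

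$$V_{i,t+1}(p_i')-V_{i,t}(p_i')\le\begin{cases}0&\text{if }\tau\in\{0,\infty\},\\ C(H+D_{i,t})&\text{otherwise.}\end{cases}\tag{17}$$

If $\tau=0$, then $u_{i,t}\equiv1$, which is the largest possible weight. If $\tau=\infty$, both terms vanish.

In the remaining case, $\tau_{i,t+1}=\tau-1$ and $F_{i,t+1}\le F$. We change these two parameters one at a time. Under the substitution $x=w(y)$, the measure $dy/(y\eta(y))$ is at most $C\,dx/\lambda(x)$, and $x$ ranges over a subset of $[\delta,2w_i]$.

Since $\lambda\le1$ on $[\delta,\infty)$, we have $\kappa(\tau-1,x)\le(1+7\lambda(x))\kappa(\tau,x)$ there. So lowering $\tau$ adds at most

$$C\int_0^{2(w_i\vee F)}\kappa(\tau,x\vee F)\,\frac{\lambda(x\vee F)}{\lambda(x)}\,dx\le CH.$$

The last inequality holds because the logarithm of the integrand is $\frac38$-Lipschitz in $\ln x$.

By (4), $|\partial_x\kappa(\tau-1,x)|\le C\tau\kappa(\tau,x)\lambda(x)/x$ for almost all $x\ge\delta$. So lowering $F$ then adds at most

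$$C\int_{F_{i,t+1}}^{F}\tau\,\kappa(\tau,x)\,\frac{\lambda(x)}x\int_0^x\frac{dx'}{\lambda(x')}\,dx\le CD_{i,t}.$$

This proves (17). Next we show that

$$\sum_tD_{i,t}\le2\sum_tK_{i,t}.\tag{18}$$

Fix $x>\delta$, and consider a maximal run of rounds with $0<\tau_{i,t}<\infty$. Since $F_{i,t}$ is non-increasing along the run, at most one of its rounds satisfies $F_{i,t+1}\le x<F_{i,t}$. In that round $\Delta_{i,t}>x$.

For each integer $s\in[0,\tau_{i,t}/2]$, round $t+s$ lies in the same run and has $s\le\tau_{i,t+s}\le\tau_{i,t}$. Hence $G_{i,t+s}>x$ and $\kappa(\tau_{i,t+s},x)\ge\kappa(\tau_{i,t},x)$. There are at least $\tau_{i,t}/2$ such values of $s$. Summing over runs and integrating over $x$ gives (18).

*Step 3: arms other than the best.* Let $\rho=B^6Z_t^4\delta\ge2\delta$ and $y_l=(\Delta_l+\rho)/(B\delta)$. Then

$$y_l^{-3/2}\le B^{3/2}(\delta/\rho)^{1/4}g(\Delta_l)=g(\Delta_l)/Z_t.$$

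Claim A.1 therefore gives $B\bar w\le\sum_l\pi_l\Delta_l+\rho$. Since $Ez_l=X^{(l)}_t+Bw_l$ and $|X-Y|\le\delta$, we obtain

$$E[\bar z-z_i]\le\Delta_i+2\rho-Bw_i\le3\Delta_i+2\rho\,1\{\Delta_i\le\rho\}-Bw_i.$$

Note that $u\Delta_i\le H$ and $u\le1$. Combining this with (14), (15), (17) and Claim A.2(b), we get for $i\ne i^*_t$

$$E[V_{i,t+1}(p_i')-V_{i,t}(p_i)]\le(C-B)uw_i+2\rho\,1\{\Delta_i\le\rho\}+C(K_{i,t}+D_{i,t}).\tag{19}$$

The first term is non-positive once $B$ is large.

*Step 4: the best arm.* Let $i=i_t^*$, so that $u=1$. The term $\bar z$ cancels when we add (15) and (16). Using $p_l\delta\le\eta_l$, we have

$$E\Big[\sum_lp_lz_l-z_i\Big]\le-\sum_lp_l\Delta_l+(B+2)\sum_{l\ne i}\eta_l-B(1-p_i)w_i.$$

By Claim A.2(c) and (17), for large $B$,

$$E\big[\Phi(p')-\Phi(p)+V_{i,t+1}(p_i')-V_{i,t}(p_i)\big]\le-\sum_lp_l\Delta_l+2B\sum_{l\ne i}\eta_l.\tag{20}$$

We now fix $B$ large enough for Steps 3 and 4.

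*Step 5: summation.* If $w_l\le\Delta_l/(4B)$, then $2B\eta_l\le p_l\Delta_l/2$. Otherwise $w_l\ge(\Delta_l+\delta)/(4B+1)$. Since $\eta_l=\lambda(w_l)/w_l$ and $\lambda(x)/x$ is decreasing, in both cases

$$2B\eta_l\le\tfrac12p_l\Delta_l+C\,\frac{\lambda(\Delta_l+\delta)}{\Delta_l+\delta}.\tag{21}$$

Let $N_t$ be the number of arms $l\ne i^*_t$ with $\Delta_l\le\rho$. Then $N_t\le(Z_t-1)/g(\rho)$, so

$$\rho N_t\le C\delta Z_t^9(Z_t-1).\tag{22}$$

Add (19) over all $i\ne i_t^*$ to (20), and apply (21) and (22). Then sum over $t$ and use (18). The potential telescopes, so $E\sum_t\sum_lp_l\Delta_l$ is bounded by (8).

Finally, the expected regret of round $t$ is at most

$$k\gamma+\Big(\max_lX^{(l)}_t-X_t^{(i^*_t)}\Big)+\sum_{l\ne i_t^*}p_l(\Delta_l+2\delta)\le k\gamma+2\sum_lp_l\Delta_l+4\delta N_t.$$

By (22), the total regret is also bounded by (8). □

## B Proofs from Section 3 (the lower bound)

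Both proofs concern a window of $m$ rounds, which we relabel $1,\dots,m$. Here $2d=1$, so phases lie on the circle $\mathbb R/\mathbb Z$. Let $\Theta$ be the phase of arm $i$ at time $0$. Let $\xi_1,\dots,\xi_m$ be its increments in the window, and put $\Sigma_s=\xi_1+\dots+\xi_s$. Thus $X^{(i)}_s=f(\Theta+\Sigma_s)$. The phase $\Theta$ is uniform, and $\Theta$, the increments $(\xi_s)$, and the other arms are mutually independent.

Consider two fixed arrays of means in $[\frac14,\frac34]$ that differ only for arm $i$, only within the window, and by at most $\varepsilon$. Let $P,P'$ be the laws of the algorithm's history up to the end of the window. Let $N$ count the plays of arm $i$ in the window. The chain rule for relative entropy gives

$$\mathrm{KL}(P\|P')\le6\varepsilon^2E_P[N].\tag{23}$$

For any event $\mathcal E$ we also have the inequalities of Pinsker and of Bretagnolle and Huber [5, Chapter 14]:

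$$|P(\mathcal E)-P'(\mathcal E)|\le\sqrt{\mathrm{KL}(P\|P')/2},\qquad P(\mathcal E)+P'(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')}.$$

**Claim B.1.** *In the setting of Lemma 3.2, we have $\Pr[\max_{s\le m}|\Sigma_s|>x/64]\le1/8$. Moreover, the following event has probability at least $1/4$:*

$$\mathcal C=\Big\{M_0\in[a+x,b-x]\ \text{ and }\ \max_{s\le m}|M_s-M_0|\le x/32\Big\}.$$

*Proof.* Truncation at $x$ and Kolmogorov's inequality bound the first probability by $64^2m\,h(x)\le1/8$. Applying this to the arm that attains $M_0$ gives $\Pr[\min_sM_s<M_0-x/64]\le1/8$.

For upward moves, stop at the first $s$ with $M_s>M_0+x/32$, and apply the same bound to the arm that attains $M_s$. This gives

$$\tfrac78\Pr[\max_sM_s>M_0+x/32]\le\Pr[M_m>M_0+x/64]=\Pr[M_0>M_m+x/64]\le\tfrac18.$$

The equality holds because uniform phases and symmetric increments make $(M_0,M_m)$ exchangeable.

Finally, $\Pr[M_0\notin[a+x,b-x]]\le2kx\le1/4$. The three failure probabilities sum to less than $3/4$. □

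**Proof of Lemma 3.2:** Assume $q>0$, and let

$$L=\sum_{s=1}^m\ell_{i,s}\,1\{x/32\le\ell_{i,s}\le2y\}.$$

Draw an independent variable $\zeta$ from the law of $\xi$ conditioned on $x<|\xi|\le y$. Let $\mathcal G$ be the event that $\mathcal C$ holds, that $\max_s|\Sigma_s|\le x/64$, and that

$$f(\Theta)\le M_0-x/8,\qquad f(\Theta+\zeta)\ge M_0+x/8.\tag{24}$$

On $\mathcal C$, the set $\Gamma=\{f\ge M_0\}$ is an arc of length between $2x$ and $1-2x$. Since $x<|\zeta|\le1/2$, the set of $\theta\notin\Gamma$ with $\theta+\zeta\in\Gamma$ has measure $\min(|\zeta|,|\Gamma|,1-|\Gamma|)\ge x$. Each of the two margins in (24) removes at most $x/4$ from this set. By Claim B.1, $\Pr[\mathcal G]\ge cx$.

Fix the paths and $\zeta$ so that $\mathcal G$ holds. Call these paths *instance $0$*. For $1\le u\le m/2$, obtain *instance $u$* by replacing $\xi_u$ with $\zeta$. Since $|\xi_u|\le x/32$ and $f$ is 1-Lipschitz:

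- in instance $0$, we have $M_s-X_s^{(i)}\in[x/32,2y]$ for all $s\in[m]$;
- in instance $u$, we have $X_s^{(i)}-M_s\in[x/32,2y]$ for all $s\in[u,m]$;
- the means in the two instances differ by at most $2y$.

Let $P_u$ and $E_u$ refer to the run of the algorithm on instance $u$. Let $\mathcal G_1$ be the part of $\mathcal G$ on which $E_0[N]\ge\min(m,y^{-2})/200$, and let $\mathcal G_2=\mathcal G\setminus\mathcal G_1$.

In instance $0$, every play of arm $i$ contributes at least $x/32$ to $L$. Hence

$$E[L]\ge c\Pr[\mathcal G_1]\,x\min(m,y^{-2}).\tag{25}$$

On $\mathcal G_2$, Markov's inequality gives $P_0[N\ge m/4]\le1/50$. By (23) and Pinsker's inequality, $P_u[N<m/4]\ge1/2$ for every $1\le u\le m/2$. When $N<m/4$, at least $m/4$ rounds $s\ge u$ are mistakes in instance $u$. So $E_u[L]\ge cxm$.

Let $\mathcal E_u$ be the event that $u$ is the only index in $[m]$ with $x<|\xi_u|\le y$. Before we restrict to $\mathcal G$, replacing $\xi_u$ by $\zeta$ produces the law of the original paths conditioned on $x<|\xi_u|\le y$. On $\mathcal G$, the modified paths lie in $\mathcal E_u$. Therefore $E[L\,1_{\mathcal E_u}]\ge q\Pr[\mathcal G_2]\cdot cxm$. The events $\mathcal E_u$ are disjoint, so

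$$E[L]\ge c\Pr[\mathcal G_2]\,x\,qm^2.\tag{26}$$

Since $qm\le m\,h(x)\le1$, inequalities (25) and (26) give $E[L]\ge cx^2\min(y^{-2},qm^2)$. □

**Proof of Lemma 3.3:** Take the window of $m=\lceil\beta^{-2}\rceil$ rounds ending at $t$. With probability at least $1-m\beta^2/2\ge1/3$, all $|\xi_s|$ are at most $\beta$. Condition on this event.

The increments are then independent and symmetric. Since $h(\beta)=\beta^2$, their variance lies in $[\beta^4/2,2\beta^4]$. Hence $v=E\Sigma_m^2\in[\beta^2/2,4\beta^2]$, and $E\Sigma_m^4\le3v^2+\beta^2v\le5v^2$. The Paley–Zygmund and Kolmogorov inequalities give

$$\Pr[|\Sigma_m|\ge\beta/2]\ge\tfrac1{20},\qquad\Pr[\max_s|\Sigma_s|>20\beta]\le\tfrac1{100}.$$

Now remove the conditioning, and let $\mathcal G$ be the event that

$$|\Sigma_m|\ge\beta/2,\qquad\max_s|\Sigma_s|\le20\beta,\qquad M_m\in[a+21\beta,b-21\beta],\qquad|f(\Theta)-M_m|\le\beta/4.$$

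The third condition fails with probability at most $42k\beta\le1/2$. Given the third condition, the fourth has probability $\beta$. By independence, $\Pr[\mathcal G]\ge c\beta$.

Negating $\xi_1,\dots,\xi_m$ preserves both the law of the paths and the event $\mathcal G$. On $\mathcal G$, arm $i$ is not reflected within the window. So $X_m^{(i)}\ge M_m+\beta/4$ in one of the two paired instances, and $X_m^{(i)}\le M_m-\beta/4$ in the other.

By (23), the relative entropy between the two histories is at most $6(40\beta)^2m\le C$. Apply the Bretagnolle–Huber inequality to the event $\{I_m=i\}$. It shows that the two probabilities of a mistake for $i$ in round $m$ sum to at least $c$. Averaging over $\mathcal G$ gives

$$E[\ell_{i,t}]\ge c\beta\Pr[\mathcal G]\ge c\beta^2.\qquad\square$$
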